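# Noise near the Breakdown Point: Minimax Robust Regression for Every Number of Clean Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of linear regression with Gaussian covariates and oblivious response corruptions, at every corruption level. With $n$ samples in $p$ dimensions, noise level $\sigma$ and $k>p$ uncorrupted responses, the error is $\sigma\big(\Theta(1)\sqrt{np}/k\big)^{k/(k-p)}$. Previous work gives the rate $\sigma\sqrt{np}/k$ for $k\gtrsim\sqrt{np}$. Our result shows that this rate survives down to $k\asymp p\log(n/p)$ and fails, for every estimator, below that point. At $k=2p$ the noise is amplified by $n/p$ instead of $\sqrt{n/p}$. We also find the minimax error of sparse regression, for all sparsities and dimensions. The lower bound hides the clean points among outliers that happen to lie near a hyperplane. It is matched by an exponential time estimator that needs no knowledge of the noise level, the number of corruptions or the covariance.

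## 1 Introduction

We consider linear regression in which an adversary, who never sees the data, adds arbitrary values to all but $k$ of the $n$ responses. In this model the regression vector can be estimated even when most responses are corrupted.

Suggala et al. (2019) gave a nearly linear time estimator, AdaCRR, with error $\tilde O(\sigma\sqrt{np}/k)$ for $k\gtrsim n/\log\log n$. In their conclusion they point to the information theoretic limit, about $p$ clean responses, as the target for future estimators. They also ask for a method that needs no estimate of $\sigma$. Later, d'Orsi et al. (2021a) obtained the error $O(\sigma\sqrt{np}/k)$ for all $k\gtrsim\sqrt{np}$, and showed it to be optimal.

Between $k=p$ and $k=\sqrt{np}$ the error cannot be much smaller than $\sigma$. The problem is still meaningful there, since the regression vector and the corruptions may be arbitrarily large compared with $\sigma$. Indeed, when $\sigma=0$, exhaustive search recovers the regression vector from $p+1$ clean responses. This leaves the following question: *"How close to the breakdown point can the rate $\sigma\sqrt{np}/k$ be maintained, and what replaces it after that?"*

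We answer both parts. The rate can be maintained exactly when $k\gtrsim p\log(n/p)$. With $k=\kappa p$ clean responses, for a constant $\kappa>1$, the minimax error is of order
$$\sigma\,(n/p)^{\frac{\kappa}{2(\kappa-1)}}.$$
The exponent is always larger than $1/2$, and it diverges as $\kappa\to1$. So no estimator, whatever its running time, keeps the rate of AdaCRR while tolerating $n-O(p)$ corruptions.

The same phenomenon occurs for $s$-sparse regression vectors. There the threshold is $k\asymp s\log(np/s^2)$, and we again determine the error on both sides of it.

**Paper Organization.** Section 2 gives the model and the results for dense regression, and Section 3 reviews earlier work. Section 4 describes the hard instances and the estimator. Section 5 states the general theorems and outlines their proofs. Section 6 treats sparse regression, and Section 7 concludes. Complete proofs are in the appendix.

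## 2 Problem Setup and Main Results

We use the model of Suggala et al. (2019). The covariates $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$ in $\mathbb R^p$ with $\Sigma\succ0$, and
$$y_i=x_i^Tw^*+\epsilon_i+b_i^*.\tag{1}$$
The $\epsilon_i$ are i.i.d., are independent of the covariates, and satisfy $\mathbb Ee^{u\epsilon_i}\le e^{u^2\sigma^2/2}$ for all $u$. The corruption vector $b^*$ is independent of the covariates and the noise. It has at least $k$ zero entries, so the corruption fraction is $\alpha=1-k/n$. An *instance* is a choice of $w^*$ and of the laws of $\epsilon$ and $b^*$. We study two quantities:

- **Minimax error:** the smallest bound on $\|\hat w-w^*\|_\Sigma$ that some estimator $\hat w$ meets with probability at least $0.9$ on every instance.
- **Breakdown point:** the largest $\alpha$ for which the minimax error is finite.

**Notation.** The matrix $X$ has rows $x_i^T$, and $\eta=\epsilon+b^*$. A subscript $S\subseteq[n]$ selects rows. We write $\|v\|_\Sigma^2=v^T\Sigma v$, and $\|\cdot\|$ for the Euclidean and operator norms. For $v\in\mathbb R^n$, $\mathrm{rms}_k(v)$ is the root mean square of the $k$ entries of smallest magnitude. The letters $c,C$ denote positive universal constants, which may change from line to line unless they carry a subscript.

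### 2.1 Main Results

**Theorem 1 (Lower Bound).** *Let $1\le p<k\le n$, $\sigma>0$ and $\Sigma\succ0$. For every estimator $\hat w$, even one that knows $k,\sigma,\Sigma$, there is an instance on which, with probability at least $0.9$,*
$$\|\hat w-w^*\|_\Sigma\ \ge\ \sigma\left(\frac{c\sqrt{np}}{k}\right)^{k/(k-p)}.$$

**Theorem 2 (Matching Upper Bound).** *There is an estimator $\hat w$, whose only input is $(X,y)$, such that for all $1\le p<k\le n$, all $\sigma,\Sigma$ and every instance, with probability at least $0.9$,*
$$\|\hat w-w^*\|_\Sigma\ \le\ \sigma\left(\frac{C\sqrt{np}}{k}\right)^{k/(k-p)}.$$

**Remarks:** a) For $k\ge2p$ the two bounds agree up to a universal constant, and the minimax error is of order
$$\frac{\sigma}{1-\alpha}\sqrt{\frac pn}\cdot\Big(\frac np\Big)^{\frac{p}{2(k-p)}}.$$
The first factor is the known rate. The second is bounded if and only if $k\gtrsim p\log(n/p)$.

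b) For $p<k<2p$ the bounds agree up to the constant inside the parentheses. At $k=p+1$ the error is $\sigma\,(\Theta(n/p))^{(p+1)/2}$. At $k\le p$ it is infinite (Proposition 3), so the breakdown point is exactly $1-(p+1)/n$.

c) When $k\le c\,p\log(n/p)$, which is where Theorem 1 exceeds the known rate, the hard instance has Gaussian noise and Gaussian corruptions. For larger $k$ our instance may use bounded noise, and we make no optimality claim there for the smaller class of Gaussian noise.

d) The estimator of Theorem 2 is not efficient. Its purpose is to show that Theorem 1 cannot be improved.

| Work | Clean responses | Error | Polynomial time |
|---|---|---|---|
| Suggala et al. (2019) | $k\gtrsim n/\log\log n$ | $\tilde O(\sigma\sqrt{np}/k)$ | Yes |
| d'Orsi et al. (2021a) | $k\gtrsim\sqrt{np}$ | $\Theta(\sigma\sqrt{np}/k)$ | Yes |
| Exhaustive search, $\sigma=0$ only | $k>p$ | $0$ | No |
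| **This paper** | $k>p$ | $\sigma(\Theta(1)\sqrt{np}/k)^{k/(k-p)}$ | No |

*Table 1: Guarantees for dense regression with oblivious corruptions.*

## 3 Related Work

**Oblivious Corruptions.** Consistent estimators were given by Tsakonas et al. (2014), Bhatia et al. (2017) and Suggala et al. (2019). The analysis of Huber regression by d'Orsi et al. (2021a) was extended to sparse vectors by d'Orsi et al. (2021b), for $k\gtrsim\sqrt{ns\log p}$. The lower bounds in these two papers spread the noise over a range of width $\sigma n/k$. We reuse that idea for large $k$.

Diakonikolas et al. (2025) study $\sigma=0$, where $O(p)$ clean responses suffice, and prove a statistical query lower bound. They record the noisy rate as $\Theta(\sigma\sqrt{np}/k)$. Our theorems give the exact range in which this is so.

**Heteroskedastic Estimation.** Chierichetti et al. (2014) estimate the common mean of univariate Gaussians with unknown variances. If $k\le\log n$ of the variances are at most $\sigma^2$, their error is $\tilde O(\sigma n^{k/(2(k-1))})$, which has the exponent of our case $p=1$. They search near the median for a short interval containing $k$ points; see also Pensia et al. (2022). Our estimator carries this idea over to regression with arbitrary corruptions.

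The closest regression work is by Compton and Schramm (2026). They obtain nearly optimal rates for symmetric unimodal noise when $k\gg p^{3/4}n^{1/4}$. For mixtures of symmetric log-concave laws they give bounds that match up to polylogarithmic factors in the sample size. The transition we study lies inside such factors. Our main hard instance is a noisy version of their *planted linear regression* problem.

**Sparse Regression without Outliers.** Verzelen (2012) showed that the minimax error grows exponentially in $s\log(p/s)/n$ once this ratio is large. Our bounds recover this when $k=n$. Reeves et al. (2019) prove impossibility of recovery through a second moment comparison with a model in which $y$ is independent of $X$. We use the same kind of reference model.

## 4 Hard Instances and the Estimator

From now on $w^*$ has at most $s$ nonzero entries, where $1\le s\le p$. Dense regression is the case $s=p$. For $s<k\le n$ put
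$$D=s\log\frac{ep}{s},\qquad m=\sqrt{n\min\{k,D\}},\qquad \Psi_k=\left[\Big(\frac mk\Big)^k\Big(\frac ps\Big)^s\right]^{1/(k-s)}.\tag{2}$$
Note that $s\le m\le n$. When $s=p$ we have $\Psi_k=(\sqrt{np}/k)^{k/(k-p)}$.

### 4.1 Hiding the Clean Points

The adversary leaves $k$ random responses clean and adds Gaussian values of size $V$ to the rest.

The following heuristic, for $s=p$, explains the choice of $V$. Least squares locates $w^*$ to within $R\approx V\sqrt{p/n}$. About $nR/V\approx\sqrt{np}$ outliers have corruptions smaller than $R$. Up to a factor $C^k$, they form $(\sqrt{np}/k)^k$ subsets of size $k$. Each subset lies within $\sigma$ of some hyperplane with probability about $(\sigma/R)^{k-p}$. So false fits as good as the true one should exist whenever
$$(R/\sigma)^{k-p}\lesssim(\sqrt{np}/k)^k.$$
The adversary takes $V$ as large as this allows.

### 4.2 The Trimmed Tournament Estimator

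Least trimmed squares (Rousseeuw, 1984) searches over all $\binom nk$ subsets. The heuristic says that only about $\binom mk$ of them should count. We exclude the others by pairwise comparisons of a convex loss, in the manner of Birgé (2006), and we select a radius in the manner of Lepski (1990).

**Radius of a vector.** Let $K$ be a large universal constant and $\Lambda_k=K^{k/(k-s)}\Psi_k$. For an $s$-sparse $w$ define
$$\rho(w)=\min_{s<k\le n}\Lambda_k\,\mathrm{rms}_k(y-Xw).$$
Let $k(w)$ be the smallest minimizer and let $\hat\sigma(w)=\mathrm{rms}_{k(w)}(y-Xw)$.

**Comparing two vectors.** Let $\ell(a)=|a|+e^{-|a|}-1$, so that $\ell''(a)=e^{-|a|}$. Put $H_\tau(w)=\sum_i\ell\big((y_i-x_i^Tw)/\tau\big)$. We say that $w'$ *beats* $w$ if $H_\tau(w')\le H_\tau(w)$ at the scale
$$\tau=\max\big\{\|X(w-w')\|/\sqrt n,\ \hat\sigma(w),\ \hat\sigma(w')\big\}.$$
If $\tau=0$, each beats the other. Since $\tau$ is symmetric in $w$ and $w'$, at least one of any two vectors beats the other.

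> **Algorithm 1 (Trimmed Tournament).** Input: $X,y,s$.
> 1. Call an $s$-sparse $w$ *stable* if every $s$-sparse $w'$ that beats it satisfies $\|X(w-w')\|/\sqrt n\le\max\{\rho(w),\rho(w')\}$.
> 2. Return a stable $\hat w$ whose radius is at most twice the infimum of $\rho$ over stable vectors. Return $0$ if there is none.

The rule is definable in the real exponential field, which is o-minimal (Wilkie, 1996). The choice in step 2 can therefore be made measurably.

### 4.3 Fewer Clean Responses Do Not Suffice

**Proposition 3.** *Let $k\le s<n$ and $\Sigma=I$. For every estimator and every finite $R$, there is an instance with $s$-sparse $w^*$ on which the error exceeds $R$ with probability at least $1/3$.*

This is elementary, and Appendix C proves it for completeness.

## 5 Analysis

Theorems 1 and 2 follow from two more general results.

**Theorem 4 (General Lower Bound).** *Let $1\le s\le p$, $s<k\le n$ and $\Sigma=I$. For every estimator there is an instance with $s$-sparse $w^*$ on which, with probability at least $0.9$,*
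$$\|\hat w-w^*\|\ge c^{k/(k-s)}\,\Psi_k\,\sigma.$$

*Proof (Sketch).* We draw $w^*$ from a prior of scale $R$. We bound the squared success probability by a second moment of likelihood ratios, restricted to pairs $w,w'$ that are close. For a pair at distance $xR$, the overlap of the two clean sets contributes a factor of about $(1+k/(mx))^k$, until $xR$ falls below $\sigma$. Such a pair has prior probability about $(xs/p)^s$. Balancing the two at $x=\sigma/R$ gives $R\approx\sigma\Psi_k$. Appendix A has the full proof. ∎

**Theorem 5 (General Upper Bound).** *Let $1\le s\le p$ and $s<n$. Let $y=Xw^*+\eta$, where $w^*$ is $s$-sparse, $\Sigma\succ0$ is arbitrary, and $\eta$ is any vector independent of $X$. With probability at least $1-e^{-s}/100$, Algorithm 1 satisfies*
$$\|\hat w-w^*\|_\Sigma\le4\min_{s<k\le n}K^{k/(k-s)}\,\Psi_k\,\mathrm{rms}_k(\eta).$$

*Proof (Sketch).* Suppose that a vector at distance $t$ from $w^*$ beats $w^*$ at a scale close to $t$. The curvature of $\ell$ then implies that only about $m$ entries of $\eta$ are smaller than $t$. A fixed set of $k$ rows and $s$ columns admits a fit of relative accuracy $\theta$ with probability at most $C^k\theta^{k-s}$, over all distances at once. A weighted union bound excludes such fits when $\theta=1/\Lambda_k$. It follows that $w^*$ is stable and that $\hat w$ is close to it. Appendix B has the full proof. ∎

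**Discussion:** Theorem 1 is Theorem 4 with $s=p$, after the change of variables $w\mapsto\Sigma^{1/2}w$. In model (1) we have $\mathbb E\,\mathrm{rms}_k(\eta)^2\le\sigma^2$, so $\mathrm{rms}_k(\eta)\le4\sigma$ with probability at least $15/16$. Theorem 5 therefore gives error at most $(16K)^{k/(k-s)}\Psi_k\sigma$ with probability at least $0.9$. Taking $s=p$ proves Theorem 2.

Theorem 5 assumes nothing about the law of $\eta$. In particular it applies to heavy-tailed noise, with the best $k$ selected automatically.

## 6 Robust Sparse Regression

**Corollary 6.** *Let $2s\le k\le n$ and $\Sigma=I$. Up to universal constants, the minimax error over $s$-sparse vectors is*
$$\sigma\,\frac{\sqrt{n\min\{k,\ s\log(ep/s)\}}}{k}\left(\frac{np^2}{s^3}\right)^{\frac{s}{2(k-s)}}.$$
*It is $O\big(\sigma\sqrt{ns\log(ep/s)}/k\big)$ if and only if $k\gtrsim s\log(np/s^2)$. The upper bound holds for every $\Sigma\succ0$.*

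*Proof.* Since $k/(k-s)\le2$, the minimax error is of order $\sigma\Psi_k$. We have
$$\Psi_k=\frac mk\Big(\frac{mp}{ks}\Big)^{s/(k-s)},\qquad \frac{mp}{ks}=\sqrt{\frac{np^2}{s^3}}\cdot\frac{\sqrt{s\min\{k,D\}}}{k}.$$
The last fraction lies in $[s/k,1]$, and $(k/s)^{s/(k-s)}\le e$. This gives the formula.

Let $x=\frac{s}{2(k-s)}\log(np^2/s^3)$, which is of order $s\log(np/s^2)/k$. Since $D/k\le1+x$, the ratio of the formula to $\sigma\sqrt{nD}/k$ lies between $e^x/\sqrt{1+x}$ and $e^x$. It is bounded exactly when $x$ is. ∎

The threshold is the sum $s\log(p/s)+s\log(n/s)$. The first term is the familiar cost of not knowing the support. The second is the cost of not knowing which responses are clean.

## 7 Conclusion

We found the minimax error of dense and sparse regression with oblivious corruptions, all the way to the breakdown point. The rate of AdaCRR can be extended down to $k\asymp p\log(n/p)$ clean responses, and no further.

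Our bounds do not identify the constant in the base of the exponent, which matters when $k-s\ll s$. They also leave aside polynomial time estimation for $k\ll\sqrt{np}$, where Diakonikolas et al. (2025) and Compton and Schramm (2026) give evidence of hardness.

## Appendix A. Proof of Theorem 4

**Notation.** By scaling, take $\sigma=1$. Put $\mu=m/k$ and $\nu=p/s$, so that $\Psi_k^{k-s}=\mu^k\nu^s$ and $e^D=(e\nu)^s$. Facts 1–4 are listed in Appendix D.

The prior $\pi_R$ is defined as follows. Fix $s$ disjoint blocks of $\lfloor\nu\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it a uniform value in $[R/\sqrt s,\,2R/\sqrt s]$. All other coordinates are zero. Every draw is $s$-sparse and has norm at most $2R$. For independent draws $w,w'$ we write $\xi=\|w-w'\|/R$.

It is enough to bound the success probability averaged over the prior.

### A.1 Intermediate Results

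**Lemma 7 (Restricted Second Moment).** *Suppose that the law of the data under $w$ has density $L_w$ with respect to a probability measure $Q$. For $w\sim\pi_R$, any estimator and any $x>0$,*
$$\mathbb P\big(\|\hat w-w\|\le xR/2\big)^2\le\mathbb E_{w,w'}\big[\mathbb 1\{\xi\le x\}\,\mathbb E_QL_wL_{w'}\big].$$

*Proof.* The probability equals $\mathbb E_QU$, where $U=\int\mathbb 1\{\|\hat w-w\|\le xR/2\}L_w\,d\pi_R(w)$. By the triangle inequality, $U^2\le\mathbb E_{w,w'}[\mathbb 1\{\xi\le x\}L_wL_{w'}]$. Now use $(\mathbb E_QU)^2\le\mathbb E_QU^2$. ∎

**Lemma 8 (Small Balls).** *For $0<x\le1$,*
$$\mathbb P(\xi\le x)\le(27x)^s\,\nu^{-s(1-x^2/2)}\le(45x)^se^{-D/2}.$$

*Proof.* A block in which $w$ and $w'$ choose different coordinates contributes at least $2/s$ to $\xi^2$. So $\xi\le x$ forces the choices to agree on a set of $d\ge s(1-x^2/2)\ge s/2$ blocks.

Fix such a set. The choices agree on it with probability $\lfloor\nu\rfloor^{-d}$. In units of $R/\sqrt s$, the $d$ values of $w'$ are uniform on a unit cube, and they must lie within distance $x\sqrt s$ of those of $w$. By Fact 4 this has probability at most $(2\pi ex^2s/d)^{d/2}\le(6x)^d$.

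There are at most $2^s$ sets, so $\mathbb P(\xi\le x)\le12^s(x/\lfloor\nu\rfloor)^{s(1-x^2/2)}$. The first bound follows from $\lfloor\nu\rfloor\ge\nu/2$ and $x^{-x^2/2}\le1.1$. The second follows from $\nu^{-s/2}=e^{s/2}e^{-D/2}$. ∎

We now define the instance of Section 4.1 precisely. Let $R\ge1$ and $V=6Rn/m\ge6R$. The noise is $\mathcal N(0,1)$. The adversary picks a uniform set $S$ of $k$ indices and sets $b^*_S=0$. Outside $S$ it draws $b_i^*$ i.i.d. from $\mathcal N(0,V^2-\|w\|^2-1)$. Under $Q$, the responses are i.i.d. $\mathcal N(0,V^2)$ and independent of $X$.

**Lemma 9 (Correlation).** *For this instance and all $w,w'$ in the support of $\pi_R$,*
$$\mathbb E_QL_wL_{w'}\le e^{\min\{k,D\}/4}\left(1+\frac{9}{\mu\max\{\xi,1/R\}}\right)^k.$$

*Proof.* Condition on the two clean sets $S,S'$. The expectation then factorizes over the samples.

For one sample, let $Y,Y'$ be responses generated from $(w,S)$ and $(w',S')$, with a common covariate and with independent noise and corruptions. The pair is centered Gaussian with covariance $\gamma=\langle w,w'\rangle$. Let $h$ be its density, $\delta$ the determinant of its covariance matrix, and $v=\mathrm{Var}(Y-Y')$. Then $h(y,y)=(2\pi\sqrt\delta)^{-1}e^{-vy^2/(2\delta)}$. Writing $\varphi_V$ for the $\mathcal N(0,V^2)$ density, the factor for this sample is
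$$\int\frac{h(y,y)}{\varphi_V(y)}\,dy=\frac{V}{\sqrt{v-\delta/V^2}},$$
provided that $v>\delta/V^2$. There are two cases.

If the sample is not in $S\cap S'$, one of $Y,Y'$ has variance $V^2$. Then $v-\delta/V^2=(V^2-\gamma)^2/V^2$. The factor is $(1-\gamma/V^2)^{-1}\le e^{8R^2/V^2}$. The product of all such factors is at most $e^{8nR^2/V^2}\le e^{\min\{k,D\}/4}$.

If the sample is in $S\cap S'$, then $v=2+R^2\xi^2$. Also $\delta\le v\,\mathrm{Var}(Y)\le vV^2/2$, because $\delta$ is also the covariance determinant of $(Y,Y-Y')$. So the factor is at most $z=V/\sqrt{1+R^2\xi^2/2}$.

It remains to average over $S'$:
$$\mathbb E\,z^{|S\cap S'|}\le\sum_{T\subseteq S}z^{|T|}\,\mathbb P(T\subseteq S')\le(1+zk/n)^k.$$
Since $kV/n=6R/\mu$ and $6\sqrt2<9$, the claim follows. ∎

### A.2 Main Argument

We choose small universal constants $c_1,\bar x\in(0,1/4)$ below, and then set $C_0=\max\{36,\ \log(1/(c_1\bar x))\}$. Recall that $\Psi_k=\mu(\mu\nu)^{s/(k-s)}$.

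**Case 1: $s\log(\mu\nu)\ge C_0k$.** First, $\mu\ge1$. If $k\le D$, this holds because $\mu=\sqrt{n/k}$. If $k>D$, it holds because $s\log\mu\ge k-s\log\nu>0$.

Use the instance of Lemma 9 with
$$R^{k-s}=c_1^k\,\mu^k\nu^s.\tag{3}$$
Then $R\ge\mu(c_1e^{C_0})^{k/(k-s)}\ge1/\bar x$.

Let $x_j=2^j/R$ for $j\ge0$. If $\xi\le\bar x$, the least $j$ with $\xi\le x_j$ satisfies $x_j\le2\max\{\xi,1/R\}\le2\bar x$. So Lemmas 7–9 give
$$\mathbb P\big(\|\hat w-w\|\le\bar xR/2\big)^2\le\sum_{j:\,x_j\le2\bar x}g(x_j),$$
where
$$g(x)=e^{\min\{k,D\}/4}\,(27x)^s\,\nu^{-s(1-x^2/2)}\Big(1+\frac{18}{\mu x}\Big)^k.$$

*Terms with $\mu x\le1$.* The last factor is at most $(19/(\mu x))^k$. By (3),
$$g(x)\le(660c_1)^k(Rx)^{-(k-s)}\,\nu^{sx^2/2}.$$
Equation (3) and $\mu\ge1$ also give $\nu^s\le c_1^{-k}(Rx)^{k-s}x^{-(k-s)}$. Raise this to the power $x^2/2\le1/2$, and use $Rx\ge1$ and $x^{-x^2/2}\le1.1$. We obtain
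$$\nu^{sx^2/2}\le1.1^k\,c_1^{-k/2}(Rx)^{(k-s)/2}.$$
Hence $g(x_j)\le(730\sqrt{c_1})^k\,2^{-j/2}$. For small $c_1$, these terms sum to at most $1/200$.

*Terms with $\mu x>1$.* Since $x\le1/2$ and $e^{D/4}=(e\nu)^{s/4}$,
$$g(x)\le(35x)^s\,\nu^{-s/2}\exp\Big(\frac{18k}{\mu x}\Big).$$
The case assumption gives $k\le\frac{s}{36}\big(\log(\mu x)+\log(\nu/x)\big)$. Dividing by $\mu x>1$ yields
$$\frac{18k}{\mu x}\le\frac s2\big(1+\log(\nu/x)\big).$$
Hence $g(x)\le(58\sqrt x)^s$. For small $\bar x$, these terms also sum to at most $1/200$.

So with probability at least $0.9$ the error exceeds $\bar xR/2\ge(c_1\bar x/2)^{k/(k-s)}\Psi_k$.

For $s=p$, this case applies whenever $\log(n/p)\ge2(C_0+1)k/p$. This justifies Remark c).

**Case 2: $s\log(\mu\nu)<C_0k$.** Now $\Psi_k\le\mu\,e^{C_0k/(k-s)}$, so a lower bound of $c\mu$ suffices. Take $R=c_2\mu$ for a small constant $c_2$. In the two constructions below, $Q$ is the law of the data at $w=0$.

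If $k>n/40$, use $\mathcal N(0,1)$ noise and no corruptions. Here $R\le40c_2m/n\le1/4$, and
$$\mathbb E_QL_wL_{w'}=\big(\mathbb E\,e^{(x_1^Tw)(x_1^Tw')}\big)^n\le(1-8R^2)^{-n/2}\le e^{8nR^2}.$$

If $k\le n/40$, let $\lambda=40k/n$. Let the noise have the triangular density on $[-1,1]$, which is sub-Gaussian with parameter $1$. Draw the $b_i^*$ i.i.d. on the integers with $\mathbb P(b_i^*=j)=\tanh(\lambda/2)e^{-\lambda|j|}$. The expected number of zeros is at least $18k$. By the Chernoff bound there are fewer than $k$ zeros with probability at most $e^{-8}$.

The density $f$ of $\eta_i$ interpolates these probabilities linearly. So $\log f$ is Lipschitz with constant $e^\lambda-1\le2\lambda$. Given $x_i$, the likelihood ratio $f(y_i-x_i^Tw)/f(y_i)$ has mean $1$ under $Q$, and differs from $1$ by at most $e^{2\lambda|x_i^Tw|}-1$. Since $\lambda R=40c_2m/n\le1$, the Cauchy–Schwarz inequality gives
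$$\mathbb E_QL_wL_{w'}\le(1+C\lambda^2R^2)^n.$$

In both constructions, $\mathbb E_QL_wL_{w'}\le e^{Cc_2^2m^2/n}\le e^{D/2}$ for small $c_2$. Apply Lemmas 7 and 8 with $x=1/18000$. The error is at most $xR/2$ with probability at most $0.05$.

Finally, in the second construction we condition $b^*$ on having at least $k$ zeros. This gives a valid instance and changes the probability by at most $e^{-8}$. ∎

## Appendix B. Proof of Theorem 5

**Notation.** Condition on $\eta$. Define the nondecreasing function
$$M(\tau)=\sum_{i=1}^ne^{-|\eta_i|/\tau},$$
a smoothed count of the entries of $\eta$ below $\tau$.

For $J\subseteq[p]$ with $|J|=s$, let $\mathcal V_J$ be the span of $w^*$ and the vectors supported on $J$, with norm $\|\cdot\|_\Sigma$. Its dimension is at most $s+1$. In an orthonormal basis of $\mathcal V_J$, the restriction of $X$ to $\mathcal V_J$ is a standard Gaussian matrix.

Let $q(z)=\min\{z^2,1\}$. Its standard Gaussian mean is $\bar q=1-\sqrt{2/(\pi e)}>1/2$. For $T\subseteq[n]$, let $F_J^T$ be the supremum of
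$$\max\left\{\frac1{\sqrt n}\Big|\sum_{i\in T,\,|\eta_i|>a}\mathrm{sign}(\eta_i)z_i\Big|,\quad\frac1{\sqrt n}\Big|\sum_{i\in T,\,|\eta_i|\le a}(q(z_i)-\bar q)\Big|,\quad\Big|\|z_T\|-\sqrt{|T|}\Big|\right\}$$
over all $a\ge0$ and all $z=Xu$ with $u$ a unit vector of $\mathcal V_J$. Write $F_J=F_J^{[n]}$.

For $w\ne w^*$ supported on $J$, we always write
$$t=\|w-w^*\|_\Sigma,\qquad u=\frac{w-w^*}{t},\qquad z=Xu,\qquad N=\frac{\|X(w-w^*)\|}{\sqrt n}.$$
Thus $y-Xw=\eta-tz$.

### B.1 Intermediate Results

**Lemma 10 (Fluctuations).** *For all $J,T$ and $h\ge0$, we have $\mathbb E\exp(hF_J^T)\le\exp(Ch\sqrt s+2h^2)$. Moreover, there is a universal $C_1\ge1$ such that, with probability at least $1-e^{-s}/200$,*
$$F_J\le C_1\sqrt D\quad\text{for all }J.\tag{4}$$

*Proof.* Let $d=\dim\mathcal V_J\le2s$. The sums in the first two terms are partial sums, taken in decreasing or increasing order of $|\eta_i|$. In each case the supremum over $u$ of the absolute partial sum is a nonnegative submartingale.

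The final value has second moment at most $nd$ in the first case. In the second case it has second moment at most $64nd+4n$, by Facts 1 and 3. Doob's $L^2$ inequality therefore bounds the expected suprema of both terms by $C\sqrt s$. Facts 1 and 2 give the same bound for the third term.

The variable $F_J^T$ is a $2$-Lipschitz function of the Gaussian matrix, so Fact 1 gives the exponential moment. In particular, $\mathbb P(F_J>C\sqrt s+8\sqrt D)\le e^{-8D}$. There are at most $e^D$ sets $J$, and $e^{-7D}\le e^{-s}/200$. ∎

**Lemma 11 (Comparison).** *Let $w\ne w^*$ be supported on $J$. Suppose that $\tau\ge t/2$ and $H_\tau(w)\le H_\tau(w^*)$. Then:*

*(a) $tM(\tau)\le34\sqrt n\,F_J\,\tau$.*

*(b) If $\mathrm{rms}_k(\eta)\le\tau$ or $\mathrm{rms}_k(y-Xw)\le\tau$, then $tk\le C_2\sqrt n\,F_J\,\tau$, for a universal $C_2\ge1$.*

*Proof.* Put $\lambda=t/\tau\le2$ and $a_i=\eta_i/\tau$. Let
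$$\Gamma_i=\ell(a_i-\lambda z_i)-\ell(a_i)+\lambda z_i\ell'(a_i)\ \ge0.$$
If $a$ is an exponential variable with mean $\tau$, then $\ell'(a_i)=\mathrm{sign}(\eta_i)\,\mathbb P(a<|\eta_i|)$ and $e^{-|a_i|}=\mathbb P(a\ge|\eta_i|)$. Averaging over $a$ in the definition of $F_J$ gives
$$\Big|\sum_i\ell'(a_i)z_i\Big|\le\sqrt nF_J,\qquad\sum_ie^{-|a_i|}q(z_i)\ge\frac{M(\tau)}2-\sqrt nF_J.$$
The first inequality and the hypothesis imply
$$\sum_i\Gamma_i\le\lambda\sqrt nF_J.\tag{5}$$

(a) Since $\ell''(a_i+v)\ge e^{-|a_i|}\ell''(v)$, Taylor's formula gives $\Gamma_i\ge e^{-|a_i|}\ell(\lambda z_i)$. Also $\ell(\lambda z_i)\ge\ell(\lambda\min\{|z_i|,1\})\ge\lambda^2q(z_i)/15$, because $\ell''\ge e^{-2}$ on $[-2,2]$. So (5) yields $M(\tau)\le(2+30/\lambda)\sqrt nF_J\le34\sqrt nF_J/\lambda$.

(b) If $\mathrm{rms}_k(\eta)\le\tau$, Jensen's inequality gives $M(\tau)\ge k/e$, and (a) applies.

If $\mathrm{rms}_k(y-Xw)\le\tau$, at least $3k/4$ indices satisfy $|a_i-\lambda z_i|\le2$. Suppose that at least half of them have $|z_i|\le1$. These have $|a_i|\le4$, so $M(\tau)\ge ck$ and (a) applies again.

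Otherwise at least half of them have $|z_i|>1$. For these indices, keep only the part of the integral Taylor remainder within distance $\lambda$ of $a_i-\lambda z_i$. This gives $\Gamma_i\ge\int_0^\lambda ve^{-2-v}\,dv\ge e^{-4}\lambda^2/2$. The claim then follows from (5). ∎

For the next lemma fix $J$ and a set $S$ of $k>s$ rows. Let $G$ be the restriction of $X_S$ to $\mathcal V_J$, and put
$$Z=F_J^{S^c}+\|G\|+2\sqrt k.$$
The variables $G$ and $F_J^{S^c}$ are independent. Adding the rows in $S$ changes each of the three terms defining $F_J^{S^c}$ by at most $\|G\|+\sqrt k$. Therefore
$$F_J+\sqrt k\le Z.\tag{6}$$

**Lemma 12 (Accidental Fits).** *Let $0<\theta\le1$. Let $\mathcal A$ be the event that some $w\ne w^*$ supported on $J$ satisfies $\|\eta_S/t-Gu\|\le\theta Z$. For every $h\ge0$ there is a $C_h$, depending only on $h$, such that*
$$\mathbb E\big[\mathbb 1_{\mathcal A}\,e^{h\sqrt kZ}\big]\le C_h^k\,\theta^{k-s}.$$

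*Proof.* Write $\eta_S=\|\eta_S\|\,v$ for a unit vector $v$. To each $w$ attach the point
$$\zeta=(\beta,u)=\frac1t\Big(\frac{\|\eta_S\|}{\sqrt k},\ w-w^*\Big)\in\mathbb R\times\mathcal V_J.$$
These points are multiples of points of an affine space of dimension $s$. So they lie in a linear space of dimension at most $s+1$. They also satisfy $\|\zeta\|\ge1$. The linear map $\Phi(\beta,u)=\beta\sqrt k\,v-Gu$ has norm at most $Z$, and $\Phi\zeta=\eta_S/t-Gu$.

For an integer $B\ge1$, let $\mathcal A_B=\mathcal A\cap\{B-1<Z/\sqrt k\le B\}$. On this event a witness $\zeta$ has $\beta\sqrt k\le\|G\|+\theta Z\le2B\sqrt k$. Hence $\|\zeta\|\le3B$.

Among the points $\zeta$ of norm at most $3B$, choose a maximal family whose normalizations $\zeta/\|\zeta\|$ are $\theta$-separated. This family is deterministic. Comparing volumes in the shell of radii $1\pm\theta/2$ shows that it has at most $2(s+1)(3/\theta)^s$ members. On $\mathcal A_B$, some member $\zeta'=(\beta',u')$ satisfies
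$$\|\Phi\zeta'\|\le\|\zeta'\|\Big(\frac{\|\Phi\zeta\|}{\|\zeta\|}+\theta\|\Phi\|\Big)\le6B^2\theta\sqrt k.$$

Fix such a member and let $G'$ be the restriction of $G$ to the orthogonal complement of $u'$. Then $Gu'$, $G'$ and $F_J^{S^c}$ are independent, and
$$Z\le\|Gu'\|+\|G'\|+F_J^{S^c}+2\sqrt k.$$
Put $h'=h+3$. The bound on $\|\Phi\zeta'\|$ confines the standard Gaussian vector $Gu'$ to a fixed ball of radius $6B^2\theta\sqrt k$. Its density, multiplied by $e^{h'\sqrt k\|Gu'\|}$, is at most $(2\pi)^{-k/2}e^{h'^2k/2}$. By Fact 4,
$$\mathbb E\Big[\mathbb 1\{\|\Phi\zeta'\|\le6B^2\theta\sqrt k\}\,e^{h'\sqrt k\|Gu'\|}\Big]\le(C_hB^2\theta)^k.$$
The other three terms in the bound on $Z$ contribute a factor $C_h^k$, by Facts 1 and 2, Lemma 10 and $s<k$.

Summing over the family gives $\mathbb E[\mathbb 1_{\mathcal A_B}e^{h'\sqrt kZ}]\le C_h^kB^{2k}\theta^{k-s}$. On $\mathcal A_B$ we have $e^{-3\sqrt kZ}\le e^{-3k(B-1)}$. Since $B\le e^{B-1}$, it follows that
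$$\mathbb E\big[\mathbb 1_{\mathcal A_B}e^{h\sqrt kZ}\big]\le C_h^k\,\theta^{k-s}e^{-(B-1)}.$$
Summing over $B$ completes the proof. ∎

**Lemma 13 (No False Fits).** *If $K$ is large enough, the following holds with probability at least $1-e^{-s}/200$. Let $J$ satisfy $F_J\le C_1\sqrt D$, and let $w\ne w^*$ be supported on $J$ with*
$$M(t/2)\le68\sqrt nF_J.\tag{7}$$
*Then $\max\{t,N\}\le\Lambda_k\,\mathrm{rms}_k(y-Xw)$ for every $k\in(s,n]$ with $\Lambda_k\ge1$.*

*Proof.* Fix such a $k$ and put $\theta=1/\Lambda_k$. For $|S|=k$, let $\mathcal B_{J,S}$ be the event that some $w$ satisfies the hypotheses for $J$ and also
$$\|\eta_S-tGu\|<\theta\sqrt k\max\{t,N\}.$$
A violation of the lemma at $k$ implies one of these events.

We have $N\le t(1+F_J/\sqrt n)$. So on $\mathcal B_{J,S}$, (6) gives $\|\eta_S/t-Gu\|\le\theta Z$. Thus the event $\mathcal A$ of Lemma 12 occurs, and $\|\eta_S\|/t\le2Z$. Consequently
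$$\sum_{i\in S}\frac{|\eta_i|}{t/2}\le4\sqrt kZ,\qquad\frac kmM(t/2)\le\frac{68\,kF_J}{\sqrt{\min\{k,D\}}}\le C\sqrt kZ.$$
The last step uses $F_J\le Z$ if $k\le D$. If $k>D$, it uses $F_J\le C_1\sqrt D$ and $Z\ge2\sqrt k$.

Define the deterministic weight
$$\omega(S)=\sup_{\tau>0}\exp\Big(-\sum_{i\in S}\frac{|\eta_i|}\tau-\frac kmM(\tau)\Big).$$
Taking $\tau=t/2$ shows that $1\le\omega(S)e^{C\sqrt kZ}$ on $\mathcal B_{J,S}$. Lemma 12 then gives
$$\mathbb P(\mathcal B_{J,S})\le C^k\theta^{k-s}\omega(S).$$

It remains to sum the weights. For an integer $j\ge0$, consider the $\tau$ with $jm\le M(\tau)<(j+1)m$, if there are any. Let $a_{ij}$ be the supremum of $e^{-|\eta_i|/\tau}$ over these $\tau$. Every summand of $M$ is nondecreasing, so $\sum_ia_{ij}\le(j+1)m$. Therefore
$$\sum_{|S|=k}\omega(S)\le\sum_je^{-kj}\sum_{|S|=k}\prod_{i\in S}a_{ij}\le\sum_{j\ge0}e^{-kj}\frac{((j+1)m)^k}{k!}\le3\Big(\frac{em}k\Big)^k.$$

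There are at most $e^s(p/s)^s$ sets $J$. By (2), the total probability for this $k$ is at most
$$C^k(m/k)^k(p/s)^s\Lambda_k^{-(k-s)}=(C/K)^k,$$
where $C$ does not depend on $K$. For large $K$, the sum over $k>s$ is at most $e^{-s}/200$. ∎

### B.2 Main Argument

Take $K\ge2eC_1C_2$ large enough for Lemma 13. We work on the event that (4) and the conclusion of Lemma 13 hold. It has probability at least $1-e^{-s}/100$.

**A bound on $\Lambda_k$.** We claim that
$$\Lambda_k\ge\min\Big\{1,\ \frac{K\sqrt{nD}}{ek}\Big\}.\tag{8}$$
Indeed, $\Lambda_k\ge(Km/k)^{k/(k-s)}$, which is at least $1$ if $k\le Km$. If $k>Km$, then $k>D$, because $k\le D$ would give $m=\sqrt{nk}\ge k$. So $m=\sqrt{nD}$. Moreover $(Km/k)^{s/(k-s)}\ge(s/k)^{s/(k-s)}\ge1/e$. This proves (8).

**Two properties of sparse vectors.** We show that every $s$-sparse $w\ne w^*$ satisfies:

1. $t\le2\max\{N,\rho(w)\}$.
2. If $w$ beats $w^*$, then $N\le\max\{\rho(w),\rho(w^*)\}$.

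Let $J$ be a set of size $s$ containing the support of $w$.

Suppose first that $N\notin[t/2,2t]$. Then $\big|\|z\|-\sqrt n\big|>\sqrt n/2$, so $F_J>\sqrt n/2$. Since $M\le n$, condition (7) holds. By (4) we have $\sqrt{nD}\ge n/(2C_1)$, so (8) gives $\Lambda_{k(w)}\ge1$. Lemma 13 yields $\max\{t,N\}\le\rho(w)$, which implies both properties.

Now suppose that $N\in[t/2,2t]$. Property 1 is immediate. Assume that $w$ beats $w^*$, at the scale $\tau=\max\{N,\hat\sigma(w),\hat\sigma(w^*)\}$. Lemma 11(b) applies to both $k=k(w)$ and $k=k(w^*)$. Together with (4), it gives $N\le2C_1C_2\sqrt{nD}\,\tau/k$. We also have $N\le\tau$. By (8),
$$N\le\Lambda_{k(w)}\,\tau\qquad\text{and}\qquad N\le\Lambda_{k(w^*)}\,\tau.$$
If $\tau=\hat\sigma(w)$ or $\tau=\hat\sigma(w^*)$, property 2 follows. Otherwise $\tau=N>0$, and the first inequality shows that $\Lambda_{k(w)}\ge1$. Lemma 11(a) gives $M(t/2)\le M(\tau)\le68\sqrt nF_J$. So Lemma 13 yields $N\le\rho(w)$.

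**Existence of the output.** By property 2, $w^*$ is stable. If the infimum in Algorithm 1 is positive, a suitable $\hat w$ exists.

Suppose that the infimum is zero. There are finitely many pairs $(S,J)$, and each least squares problem attains its minimum. So for some $J$ and some $S$ with $|S|>s$, the vector $y_S$ lies in the span of the columns $J$ of $X_S$.

Let $v$ be the component of $w^*$ that is $\Sigma$-orthogonal to the vectors supported on $J$. Then $\eta_S+X_Sv$ lies in the same span. That span is a uniformly random proper subspace of $\mathbb R^S$, independent of $\eta_S+X_Sv$. Outside a null event this forces $\eta_S+X_Sv=0$, and hence $v=0$ and $\eta_S=0$. So $\rho(w^*)=0$, and the infimum is attained.

**The error bound.** We now know that $\hat w$ is stable and that $\rho(\hat w)\le2\rho(w^*)$. Assume $\hat w\ne w^*$ and take $w=\hat w$.

If $\hat w$ beats $w^*$, property 2 gives $N\le2\rho(w^*)$. Otherwise $w^*$ beats $\hat w$, and the stability of $\hat w$ gives the same bound. By property 1,
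$$\|\hat w-w^*\|_\Sigma\le4\rho(w^*)=4\min_{s<k\le n}\Lambda_k\,\mathrm{rms}_k(\eta).\qquad∎$$

## Appendix C. Proof of Proposition 3

Take $\epsilon=0$. For $i\in\{1,2\}$, define a random instance $\mathcal H_i$ as follows. The first $s$ coordinates of $w^*$ and the entries $b_j^*$ with $j>s+1$ are i.i.d. $\mathcal N(0,A^2)$. We set $b_i^*=B$, where $B$ has a uniform sign and $\log|B|$ is uniform on $[L,2L]$. All remaining entries of $w^*$ and $b^*$ are zero, so there are $s\ge k$ clean responses.

Draw from $\mathcal H_1$, and let $X_0$ be the upper left $(s+1)\times s$ block of $X$. Almost surely its left kernel is spanned by a vector $v$ with no zero entry. Put $B'=Bv_1/v_2$. Then $Be_1-B'e_2=X_0\Delta$ for some $\Delta$, which we pad with zeros. The pair $w'=w^*+\Delta$, $b'=b^*-X\Delta$ produces the same responses. The first $s+1$ entries of $b'$ are $B'e_2$.

Given $(X,B)$, the Gaussian entries are shifted by amounts that do not depend on $A$. Given $X$, the variable $\log|B|$ is shifted by an amount that does not depend on $L$. Let $A\to\infty$ and then $L\to\infty$. The total variation distance between the law of $(X,w',b')$ and that of $(X,w^*,b^*)$ under $\mathcal H_2$ tends to zero. Also $\|\Delta\|\ge e^L/\|X_0\|$ tends to infinity in probability.

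So the probabilities of error at most $R$ under $\mathcal H_1$ and $\mathcal H_2$ sum to at most $1+o(1)$. One of them is eventually below $2/3$. ∎

## Appendix D. Some Standard Results

**Fact 1** (Boucheron et al., 2013). If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}(f)\le L^2$ and $\mathbb Ee^{h(f-\mathbb Ef)}\le e^{h^2L^2/2}$ for all real $h$.

**Fact 2** (Davidson and Szarek, 2001). For an $n\times d$ standard Gaussian matrix $G$,
$$\sqrt n-\sqrt d\le\mathbb E\min_{\|u\|=1}\|Gu\|\le\mathbb E\max_{\|u\|=1}\|Gu\|\le\sqrt n+\sqrt d.$$

**Fact 3** (symmetrization and contraction; Ledoux and Talagrand, 1991). Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $q$ be $L$-Lipschitz with $q(0)=0$. Then
$$\mathbb E\sup_{\|u\|=1}\Big|\sum_i\big(q(g_i^Tu)-\mathbb Eq(g_i^Tu)\big)\Big|\le4L\sqrt{nd}.$$

**Fact 4.** A Euclidean ball of radius $a\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi e)^{d/2}a^d$.
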